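# The Off-policy Residual Gradient with Eligibility Traces Can Explode at Arbitrarily Small Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite Markov Decision Process, the residual gradient is usually regarded as the stable way of fitting a linear value function off-policy. We study gBRM($\lambda$), its extension to eligibility traces, which Geist and Scherrer introduced and left unanalyzed. Let $0<\lambda<1$, let $\gamma$ be the discount factor, and let $\bar\rho$ bound the importance ratios.

Whenever $(\gamma\lambda)^2\bar\rho>1$, we construct a one-feature problem whose residual cost is a finite, strongly convex quadratic. On this problem the forward view of the algorithm, TD($\lambda$) and BRM($\lambda$) all find the true value function. Yet gBRM($\lambda$) explodes almost surely for every deterministic, nonincreasing, non-summable sequence of learning rates with a small enough limit. For polynomially decaying rates, we determine the worst-case exponent of this explosion.

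We also locate the threshold for an individual problem. With linearly independent features and rates $\alpha_i\sim a/i$, the algorithm converges if a certain spectral radius is below 1. Otherwise, if the features lie in an open half-space and the rewards are non-degenerate, it converges with probability zero under every deterministic, nonincreasing, non-summable schedule.

## 1. Introduction

Off-policy evaluation asks for the value function of one policy, given a single trajectory produced by another. With linear function approximation, temporal difference (TD) learning can diverge on this task. The residual gradient of Baird (1995) was designed to prevent this. Its limit may be biased, but it is a stochastic gradient descent on a convex quadratic, so small learning rates keep it stable.

Geist and Scherrer (2014) extended the standard linear algorithms to off-policy learning with eligibility traces. For the gradient-based ones, they first write a *forward view*, which depends on future transitions, and then replace it with a *backward view* that is equivalent in expectation. Applied to the residual gradient, this recipe gives gBRM($\lambda$). They proved that its least-squares counterpart BRM($\lambda$) converges if $\gamma\lambda\bar\rho<1$, and they listed the analysis of the gradient-based algorithms under mild assumptions as an open problem.

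Table 1 shows what has been obtained for these algorithms or close variants of them. The known results allow the traces to have infinite variance, so one could expect the same for gBRM($\lambda$). We know of no analysis of it for $0<\lambda<1$.

| approach | algorithm | behavior with infinite-variance traces |
|---|---|---|
| bootstrapping | TD($\lambda$) | a constrained version converges if the mean dynamics are stable (Yu, 2012) |
| projected fixed point | GTD($\lambda$), TDC($\lambda$) | converge for suitable rates (Yu, 2017; Liu et al., 2025; Mahadevan et al., 2026) |
| residual | gBRM($\lambda$) | **can explode at arbitrarily small rates (this article)** |

*Table 1: Gradient-based off-policy algorithms with traces.*

Our first aim is to determine how far a convergence guarantee for gBRM($\lambda$) can go. With nonincreasing rates $\alpha_i\sim a/i$ and linearly independent features, it converges on all problems with ratios at most $\bar\rho$ if and only if $(\gamma\lambda)^2\bar\rho<1$.

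Our second and main aim is to show that, strictly beyond this point, the passage to the backward view can by itself turn a convergent algorithm into an explosive one. In our example the forward view is an ordinary least-mean-squares recursion with bounded data. The backward view grows exponentially for every small constant learning rate. For $\alpha_i=1/i$, its growth can be made to approach $e^{\sqrt n}$ on the doubly logarithmic scale.

Section 2 recalls the setting and the algorithm. Section 3 establishes the convergence threshold. Section 4 builds the explosive example and shows that its exponent is optimal, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Background

A *problem* consists of a finite MDP $\{S,A,P,R,\gamma\}$, a target policy $\pi$, a behavior policy $\pi_0$, and features $\phi(s)\in\mathbb R^p$, which form the rows of a matrix $\Phi$. We also write $P$ for the transition matrix of $\pi$. We assume throughout that:

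- $\gamma,\lambda\in(0,1)$;
- the chain induced by $\pi_0$ is irreducible, with stationary distribution $\mu_0$;
- $\pi_0(a|s)>0$ whenever $\pi(a|s)>0$.

The importance ratio is $\rho(s,a)=\pi(a|s)/\pi_0(a|s)$. Along a trajectory $(s_i,a_i,r_i)_{i\ge1}$ of $\pi_0$, write $\phi_i=\phi(s_i)$, $\rho_i=\rho(s_i,a_i)$, and

$$\beta=\gamma\lambda,\qquad \eta_i=\beta\rho_i,\qquad \eta_j^k=\prod_{l=j}^k\eta_l,$$

$$\Delta\phi_i=\phi_i-\gamma\rho_i\phi_{i+1},\qquad b_i=(\gamma-\beta)\rho_i\phi_{i+1}.$$

Empty products equal 1. The TD error is $\delta_i(\theta)=\rho_ir_i-\Delta\phi_i^T\theta$. Given the trajectory up to $s_i$, the mean of $\eta_i$ is $\beta$.

**The forward view.** The series

$$\delta_i^\lambda(\theta)=\sum_{j\ge i}\eta_i^{j-1}\delta_j(\theta),\qquad \psi_i=\sum_{j\ge i}\eta_i^{j-1}\Delta\phi_j=\phi_i-\sum_{j\ge i}\eta_i^{j-1}b_j$$

converge almost surely, and $\psi_i=-\nabla\delta_i^\lambda$. The residual cost is $J(\theta)=E_{\mu_0}[\delta_i^\lambda(\theta)^2]$. Stochastic gradient descent on it, with learning rates $\alpha_i>0$, reads

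$$\theta_i=\theta_{i-1}+\alpha_i\psi_i\,\delta_i^\lambda(\theta_{i-1}).\tag{1}$$

The BRM($\lambda$) estimate at time $n$ minimizes $\sum_{m\le n}\big(\sum_{j=m}^n\eta_m^{j-1}\delta_j(\theta)\big)^2$.

**The backward view.** Geist and Scherrer turn Equation (1) into the following recursion.

> **Algorithm 1: Off-policy gBRM($\lambda$).** Choose $\theta_0$ and start all traces at zero. For $i=1,2,\dots$, let $\delta_i=\delta_i(\theta_{i-1})$.
>
> *Update traces:*
> $$z_i=\phi_i+\eta_{i-1}z_{i-1},\qquad c_i=1+\eta_{i-1}^2c_{i-1},$$
> $$\zeta_i=b_ic_i+\eta_{i-1}\zeta_{i-1},\qquad d_i=\delta_ic_i+\eta_{i-1}d_{i-1}.$$
> *Update parameters:*
> $$\theta_i=\theta_{i-1}+\alpha_i\big(\delta_i(z_i+b_ic_i-\zeta_i)-d_ib_i\big).$$

TD($\lambda$) keeps only the term $\delta_iz_i$ of this update. Expanding the traces gives

$$\frac{\theta_i-\theta_{i-1}}{\alpha_i}=\sum_{m=1}^i\eta_m^{i-1}\Big(\delta_i\phi_m-\delta_i\sum_{j=m}^i\eta_m^{j-1}b_j-b_i\sum_{j=m}^{i-1}\eta_m^{j-1}\delta_j\Big).\tag{2}$$

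Let $\tilde P$ be the matrix with entries $\sum_a\pi(a|s)\rho(s,a)P(s'|s,a)$, which already appears in their analysis of BRM($\lambda$). We write

$$\kappa=\text{spectral radius of }\beta^2\tilde P.$$

If all ratios are at most $\bar\rho$, then $\kappa\le\beta^2\bar\rho$.

**Conventions.** Since $\mu_0$ charges every state, almost sure statements can be proved for the stationary chain, which we extend to negative times when needed. The letter $K$ denotes a positive constant that may change from line to line. We call a sequence of learning rates *admissible* if it is positive and nonincreasing and $\sum_i\alpha_i=\infty$.

## 3. The convergence threshold of off-policy gBRM($\lambda$)

All our negative results rest on the following identity. It shows that the correction which gBRM($\lambda$) adds to TD($\lambda$) nearly telescopes when $c_i$ is large.

**Lemma 1.** *Let $G_i=d_i\zeta_i/c_i$ and $G_0=0$. Then*

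$$\theta_i-\theta_{i-1}=\alpha_i\Big(\delta_iz_i-G_i+\big(1-\tfrac1{c_i}\big)G_{i-1}\Big).$$

*Proof.* The trace recursions give

$$(d_i-\delta_ic_i)(\zeta_i-b_ic_i)=\eta_{i-1}^2d_{i-1}\zeta_{i-1}=(c_i-1)G_{i-1}.$$

Expanding the left side and dividing by $c_i$ yields

$$\delta_i\zeta_i+d_ib_i-\delta_ib_ic_i=G_i-(1-1/c_i)G_{i-1}.\qquad\blacksquare$$

### 3.1 Below the threshold

**Theorem 2.** *Assume that $\kappa<1$, that $\Phi$ has full column rank, and that $i\alpha_i\to a\in(0,\infty)$. Then $J$ is finite and has a unique minimizer, to which gBRM($\lambda$) converges almost surely.*

The proof is in Appendix A. It is an averaging argument in the style of Kushner and Yin (2003) and Liu et al. (2025). An extra step is needed because $d_i$ contains TD errors computed with all past parameters. The theorem covers the schedule that Geist and Scherrer used for this algorithm.

### 3.2 At and above the threshold

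In this subsection $\kappa\ge1$, and the features lie in an open half-space:

$$\text{there is a vector }u\text{ with }u^T\phi(s)>0\text{ for all }s.\tag{3}$$

Condition (3) holds for tabular features, and whenever one feature is a nonzero constant.

Let $\mathcal K$ be a communicating class of $P$ on which $\beta^2\tilde P$ has spectral radius $\kappa$. Let $\mathcal T$ be the set of transitions $\tau=(s,a,s')$ with $s\in\mathcal K$ that are possible under $\pi_0$. The parameters for which the TD error of $\tau$ vanishes form the set

$$H_\tau=\big\{\theta:\ \rho(s,a)\big(R(s,a)+\gamma\phi(s')^T\theta\big)=\phi(s)^T\theta\big\}.$$

We need two lemmata. The first says that bounded iterates must have a small TD error whenever $c_i$ is large.

**Lemma 3.** *Assume (3). Almost surely, for every nonincreasing sequence of rates under which $(\theta_i)$ is bounded,*

$$|\delta_i|\,c_i=O(i+1/\alpha_i).$$

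*Proof.* The norms $\|z_j\|$ are dominated by a stationary integrable sequence. By the ergodic theorem, $\sum_{j\le i}\|z_j\|=O(i)$ almost surely.

Unrolling Lemma 1 gives

$$G_i=\sum_{j=1}^iw_j\delta_jz_j-\sum_{j=1}^i\frac{w_j}{\alpha_j}(\theta_j-\theta_{j-1}),\qquad w_j=\prod_{l=j+1}^i\Big(1-\frac1{c_l}\Big)\in[0,1].$$

The first sum is $O(i)$. The weights $w_j/\alpha_j$ are nondecreasing in $j$, so summation by parts bounds the second sum by $2\sup_j\|\theta_j\|/\alpha_i$. Thus $\|G_i\|=O(i+1/\alpha_i)$.

If $\rho_{i-1}=0$, then $c_i=1$ and there is nothing to prove. Otherwise $\rho_{i-1}$ is bounded away from zero. Since every $u^Tb_j$ is nonnegative,

$$u^T\zeta_{i-1}\ge c_{i-1}u^Tb_{i-1}\ge c_{i-1}/K,\qquad u^T\zeta_i\ge\eta_{i-1}u^T\zeta_{i-1}\ge c_i/K.$$

Hence $|d_j|=c_j|u^TG_j|/u^T\zeta_j\le K\|G_j\|$ for $j=i-1$ and $j=i$. We conclude with $\delta_ic_i=d_i-\eta_{i-1}d_{i-1}$. $\blacksquare$

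The second lemma, proved in Appendix B, says that $c_i$ does become that large.

**Lemma 4.** *Let $\kappa\ge1$ and $\tau\in\mathcal T$. For each deterministic admissible sequence, the ratio $c_i/(i+1/\alpha_i)$ is almost surely unbounded along the times at which $\tau$ occurs. If $\kappa>1$, this holds almost surely for all admissible sequences simultaneously.*

**Theorem 5.** *Assume $\kappa\ge1$ and (3), and let the rates be deterministic and admissible.*

1. *Almost surely, $(\theta_i)$ is unbounded or has a cluster point in every $H_\tau$, $\tau\in\mathcal T$. In particular, if $\bigcap_{\tau\in\mathcal T}H_\tau=\emptyset$, then gBRM($\lambda$) converges with probability zero.*
2. *If, for some $s\in\mathcal K$, the sets $H_\tau$ of the transitions leaving $s$ have no common point, then $(\theta_i)$ is almost surely unbounded.*
3. *If $\kappa>1$, statement 1 also holds for admissible rates that depend arbitrarily on the trajectory.*

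*Proof.* Suppose that $(\theta_i)$ is bounded. By Lemmata 3 and 4, $\delta_i(\theta_{i-1})\to0$ along a sequence of occurrences of $\tau$. Any cluster point of the corresponding $\theta_{i-1}$ lies in $H_\tau$. This proves statements 1 and 3.

In statement 2, the TD errors of the transitions leaving $s$ are finitely many affine functions with no common zero. So there is $\delta_*>0$ such that, at each $\theta$, one of them has absolute value at least $\delta_*$.

For each integer $B$, the event $\{s_i=s,\ c_i\ge B(i+1/\alpha_i)\}$ occurs infinitely often by Lemma 4. This event and $\theta_{i-1}$ are both determined before $a_i$ is drawn. Given that past, $|\delta_i|\ge\delta_*$ has probability bounded away from zero. By the conditional Borel–Cantelli lemma, $|\delta_i|c_i\ge B\delta_*(i+1/\alpha_i)$ infinitely often. As $B$ is arbitrary, Lemma 3 rules out boundedness. $\blacksquare$

The non-degeneracy condition $\bigcap_\tau H_\tau=\emptyset$ is mild. When $P$ is irreducible, it fails only on a proper linear subspace of reward functions. Indeed, a common point must satisfy $\Phi\theta=V^\pi$. For $R\equiv1$ this forces $\rho\equiv1$, and then $\kappa=\beta^2<1$.

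Statement 2 applies even to a tabular problem with one state. Let $\pi$ always play an action with reward 1, and let $\pi_0$ play it with probability $1/\bar\rho$. Then $\kappa=\beta^2\bar\rho$, and the equations $\theta=0$ and $\bar\rho(1+\gamma\theta)=\theta$ are incompatible. Together with Theorem 2, this gives the worst-case threshold.

**Corollary 6.** *Fix deterministic nonincreasing rates with $i\alpha_i\to a\in(0,\infty)$. Then gBRM($\lambda$) converges almost surely on every problem with full-rank features and ratios at most $\bar\rho$ if and only if $(\gamma\lambda)^2\bar\rho<1$.*

## 4. A problem on which the backward view explodes

Theorem 5 leaves room for two benign explanations. The iterates might only suffer occasional spikes, from which they recover. Or the cost $J$ might be infinite, so that there is nothing to descend. The next result excludes both.

For $\bar\rho>\beta^{-2}$, define

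$$\sigma_*=\frac{\log\bar\rho}{2\log(\beta\bar\rho)}\in\big(\tfrac12,1\big).$$

**Theorem 7.** *Let $\gamma,\lambda\in(0,1)$, $\bar\rho>(\gamma\lambda)^{-2}$ and $\sigma\in(\sigma_*,1)$. There is a problem with one feature, two actions, ratios at most $\bar\rho$ and $V^\pi=0$, and there are constants $\alpha_*\in(0,1)$ and $K$, such that the following holds for every $\theta_0$.*

1. *The cost $J$ is a finite, strongly convex quadratic with minimizer $0$, and BRM($\lambda$) converges to $0$ almost surely. So do the forward view (1) and TD($\lambda$), for all deterministic admissible rates with $\sum_i\alpha_i^2<\infty$.*
2. *Let the rates be deterministic and nonincreasing, with $\lim_i\alpha_i<\alpha_*$ and $\sum_i\alpha_i^\sigma=\infty$. Almost surely, the iterates of gBRM($\lambda$) satisfy*
$$|\theta_n|\ge\exp\Big(\frac1K\sum_{i=1}^n\alpha_i^\sigma\Big)$$
*for all large $n$ such that $\rho_n=0$. These times have positive density.*

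Statement 2 covers all small constant rates and all deterministic admissible rates that tend to zero. It also covers some summable rates.

The mechanism is as follows. The gradient reduces $\log|\theta|$ by an amount of order $\alpha$ per step. Rare bursts of the trace $c_i$ increase it by at least a constant, and they occur with frequency at least of order $\alpha^\sigma$. Since $\sigma<1$, lowering the learning rate tilts the balance toward the bursts.

Power-law tails of random linear recursions are classical (Kesten, 1973; Goldie, 1991), and Gürbüzbalaban et al. (2021) used them to study the iterates of stochastic gradient descent. Yu et al. (2018) observed that bursts of large traces disrupt TD algorithms. For on-policy TD($\lambda$) on a fixed trajectory, the gap between the two views becomes negligible as the learning rate vanishes (van Seijen et al., 2016). In our example this gap dominates the long-run behavior at all small rates.

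### 4.1 Construction

The states are $\mathsf o,\mathsf f,\mathsf w$, and a *corridor* $1,\dots,k+1$. The actions are *go* and *stop*. The parameters $q\in(0,1)$ and $k\ge4$ are chosen below.

- In $\mathsf o$ and $\mathsf f$, $\pi$ always plays *go*, and $\pi_0$ plays it with probability $1/\bar\rho$. In both states, *stop* leads to $\mathsf o$ or $\mathsf w$ with equal probabilities.
- In $\mathsf o$, *go* leads to state 1 with probability $q$, and back to $\mathsf o$ otherwise. In $\mathsf f$, *go* leads back to $\mathsf f$.
- In all other states both policies are uniform, and the moves are deterministic: $1\to2\to\dots\to k+1\to\mathsf f$ and $\mathsf w\to\mathsf f$.
- The two actions earn $+1$ and $-1$ in $\mathsf w$. All other rewards are zero.

The behavior chain is irreducible, and $V^\pi=0$.

Fix $\nu$ with

$$\frac{\gamma-\beta}{1-\beta^2}<\nu<\gamma,$$

which is possible because $\gamma\beta<1$. The feature is given by $\phi(\mathsf o)=\phi(\mathsf f)=0$, $\phi(\mathsf w)=1$, and

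$$\phi(j)=\nu^{k+1-j}\quad(3\le j\le k+1),\qquad \beta\phi(1)=\beta^2\phi(2)=-\frac12\sum_{j=3}^{k+1}\beta^j\phi(j).$$

This choice ensures that

$$\sum_{l=1}^j\beta^l\phi(l)<0\quad(1\le j\le k),\qquad \sum_{l=1}^{k+1}\beta^l\phi(l)=0.\tag{4}$$

The state $\mathsf o$ lets $c_i$ grow while the other three traces stay at zero. The equality in (4) hides this growth from the forward view.

### 4.2 One passage through the corridor

Cut the trajectory after each transition with $\rho_i=0$, and call the pieces *episodes*. Apart from the first one, they are independent and identically distributed, with finite mean length. The traces restart in each episode. An episode has one of three effects on $\theta$.

- If it starts in $\mathsf w$ at time $i$, it maps $\theta$ to $(1-\alpha_i)\theta+\alpha_ir_i$.
- If it starts in $\mathsf o$ and does not enter the corridor, it leaves $\theta$ unchanged.
- If it makes the transition $\mathsf o\to1$ at time $i$, it multiplies $\theta$ by a factor $m$. This factor depends only on $C=\bar\rho^2c_i$ and on $\alpha_i,\dots,\alpha_{i+k+1}$.

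A factor close to zero could erase all earlier growth. The feature was chosen to prevent this for nonincreasing rates, as the following estimate shows. Its proof is in Appendix C.

**Lemma 8.** *For every sufficiently large $k$, there is a constant $K\ge2$ with the following property. Let the rates be nonincreasing, and set*

$$a=\alpha_i,\qquad \xi=\Big(1-\frac{\alpha_{i+k+1}}{\alpha_i}\Big)a^{1/4}\sqrt C.$$

*If $a\le1/K$ and $\xi\le1/K$, then $m>0$ and*

$$\log m\ge\log\Big(1+\frac{a^{k+1}C^k}K\Big)-K(a+\xi).$$

Put $C=0$ for the episodes that avoid the corridor. An episode enters the corridor at its $\ell$-th step with probability $\frac12\bar\rho^{-\ell}(1-q)^{\ell-1}q$, and in that case $C\ge(\beta\bar\rho)^{2\ell}$. Therefore

$$\Pr(C\ge t)\ge\frac{t^{-\sigma_q}}K\quad(t\ge1),\qquad \sigma_q=\frac{\log\big(\bar\rho/(1-q)\big)}{2\log(\beta\bar\rho)}.\tag{5}$$

We now fix $q$ small and $k$ large, so that Lemma 8 applies and $\sigma_q(1+1/k)\le\sigma$.

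### 4.3 Proof of Theorem 7

Call the sequence of states and ratios the *skeleton*. Given the skeleton, the rewards collected in $\mathsf w$ are independent fair signs.

**Statement 1.** If $s_i=\mathsf o$, then $\sum_{j\ge i}\eta_i^{j-1}b_j$ is a multiple of the full sum in (4), so $\psi_i=0$. In $\mathsf f$ we have $\psi_i=0$, and in $\mathsf w$ we have $\psi_i=1$. In corridor state $j$, $\psi_i$ equals

$$\psi(j)=\phi(j)-(\gamma-\beta)\sum_{l=j+1}^{k+1}\beta^{l-j-1}\phi(l).$$

Thus $\psi_i$ is a function $\psi(s_i)$ of the state. Since $\mathsf w$ is entered only through zero ratios, $\delta_i^\lambda(\theta)=r_i-\psi(s_i)\theta$. It follows that

$$J(\theta)=\mu_0(\mathsf w)+\theta^2\sum_s\mu_0(s)\psi(s)^2.$$

Each term of the BRM($\lambda$) objective is $(r_m-\theta)^2$ if $s_m=\mathsf w$, and a nonnegative multiple of $\theta^2$ otherwise. Its minimizer is therefore no larger in absolute value than the average of the signs, which tends to zero.

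For the forward view and for TD($\lambda$), an episode that avoids the corridor acts as in Section 4.2. Under the forward view, a passage multiplies $\theta$ by factors $1-\alpha\psi(j)^2$, which eventually lie in $[0,1]$. Under TD($\lambda$), a passage that begins at time $i$ multiplies $\theta$ by

$$1-\alpha_i\sum_{j=1}^{k+1}\phi(j)\psi(j)+O(\alpha_i^2+\alpha_i-\alpha_{i+k+1}).$$

By the Cauchy–Schwarz inequality, the sum is at least $\frac{1-\gamma}{1-\beta}\sum_j\phi(j)^2>0$.

In both cases, a passage thus multiplies $\theta^2$ by at most 1 plus a summable term. A visit to $\mathsf w$ with $\alpha_i\le1$ changes $\theta^2$ by at most $-\alpha_i\theta^2+\alpha_i^2$ in conditional mean.

We apply the theorem of Robbins and Siegmund (1971), conditionally on the skeleton. It states that if nonnegative adapted variables satisfy $E[Y_{e+1}|\mathcal F_e]\le(1+x_e)Y_e-Z_e+y_e$ with $\sum_e(x_e+y_e)<\infty$, then $Y_e$ converges and $\sum_eZ_e<\infty$. Hence $\theta^2$ converges along the ends of episodes, and $\sum_{i:s_i=\mathsf w}\alpha_i\theta_{i-1}^2<\infty$.

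The visits to $\mathsf w$ have positive density and the rates are admissible, so $\sum_{i:s_i=\mathsf w}\alpha_i=\infty$. The limit is therefore zero. The partial products within a passage are bounded, so the whole sequence tends to zero.

**Statement 2.** Let $n_e$ be the last time of episode $e$, and let $A_n=\sum_{i\le n}\alpha_i^\sigma$. By Section 4.2,

$$\theta_{n_e}=m_e\theta_{n_{e-1}}+y_e\epsilon_e.$$

Here $m_e$ and $y_e$ are functions of the skeleton, and the $\epsilon_e$ are independent fair signs. The coefficient $y_e$ is the learning rate used in $\mathsf w$ if episode $e$ starts there, and zero otherwise.

*The error terms are summable.* We have $E\sqrt{c_i}\le\sum_{m\le i}E\eta_m^{i-1}\le1/(1-\beta)$. Moreover,

$$\Big(1-\frac{\alpha_{i+k+1}}{\alpha_i}\Big)\alpha_i^{1/4}\le4\big(\alpha_i^{1/4}-\alpha_{i+k+1}^{1/4}\big),$$

and the right side telescopes. So the sum of $\xi$ over all passages has finite mean. If $\alpha_*$ is small, Lemma 8 therefore applies to every passage after some episode $e_0$, which depends only on the skeleton. We may also assume that the rates are at most $1/2$ after $e_0$. Then $M_e=\prod_{e_0<l\le e}m_l$ is positive.

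*The product grows.* Fix an integer $L$ larger than the mean episode length, so that $n_e\le Le$ for all large $e$. The events

$$\big\{C_e\ge\alpha_{Le}^{-(1+1/k)}\big\}$$

are independent. By (5), their probabilities are eventually at least $\alpha_{Le}^\sigma/K$. Monotonicity of the rates gives

$$\sum_{l\le e}\alpha_{Ll}^\sigma\ge A_{Le}/L-O(1)\longrightarrow\infty.$$

By the strong law for independent indicators, at least $A_{n_e}/K-O(1)$ of these events occur in the first $e$ episodes.

For large $e$, such an event implies $a^{k+1}C^k\ge1$, so the first term in Lemma 8 is at least a positive constant. That term is nonnegative in all other passages. Each visit to $\mathsf w$ contributes $\log(1-\alpha_i)\ge-2\alpha_i$. Altogether,

$$\log M_e\ge\frac{A_{n_e}}{K_1}-K_2\sum_{i\le n_e}\alpha_i-O(1),$$

where $K_1$ and $K_2$ depend only on the problem. Choose $\alpha_*$ so that $K_2\alpha_*^{1-\sigma}\le1/(2K_1)$. Then

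$$\log M_e\ge\frac{A_{n_e}}{2K_1}-O(1).\tag{6}$$

*The iterates follow the product.* We have

$$\frac{\theta_{n_e}}{M_e}=\theta_{n_{e_0}}+\sum_{e_0<l\le e}\frac{y_l}{M_l}\epsilon_l.$$

This series converges absolutely, by (6) and because $\sum_i\alpha_i^\sigma e^{-A_i/(2K_1)}\le2K_1$.

Infinitely many of its coefficients are nonzero. For any $N$, we can thus select $N$ of them, each less than a third of the previous one. Their $2^N$ signed sums are distinct. Conditioning on the skeleton and on all other signs shows that the limit is zero with probability at most $2^{-N}$. The limit is therefore almost surely nonzero, and (6) gives the claim. $\blacksquare$

### 4.4 The exponent is optimal

**Proposition 9.** *Consider any problem with ratios at most $\bar\rho$, where $\bar\rho>\beta^{-2}$, and let $\frac12\le\sigma<\sigma_*$. For nonincreasing rates, almost surely,*

$$\log(1+\|\theta_n\|)=O\Big(\sum_{i\le n}\alpha_i^\sigma\Big).$$

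*Proof.* Let $B_n=1+\max_{i\le n}\|\theta_i\|$, and consider the stationary sequence

$$h_i=\sum_{-\infty<m\le j\le i}\eta_m^{i-1}\eta_m^{j-1}.$$

Equation (2) gives $B_i\le(1+K\alpha_ih_i)B_{i-1}$.

Given the past, $\rho_i^{2\sigma}$ has mean at most $\bar\rho^{2\sigma-1}$, and $\rho_i^\sigma$ has mean at most 1. Since $(\beta\bar\rho)^{2\sigma}<\bar\rho$,

$$Eh_i^\sigma\le\sum_{m\le j\le i}\Big(\frac{(\beta\bar\rho)^{2\sigma}}{\bar\rho}\Big)^{j-m}\beta^{\sigma(i-j)}<\infty.$$

The ergodic theorem gives $\sum_{i\le n}h_i^\sigma=O(n)$. We conclude with the inequality $\log(1+x)\le x^\sigma/\sigma$ and summation by parts. $\blacksquare$

Letting $\sigma$ tend to $\sigma_*$ in Theorem 7 and in Proposition 9 gives the exact worst case.

**Corollary 10.** *Let $\bar\rho>(\gamma\lambda)^{-2}$, and fix deterministic nonincreasing rates $\alpha_i\asymp i^{-t}$ with $0<t\le1$. The smallest constant that almost surely bounds*

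$$\limsup_{n\to\infty}\frac{\log\log(3+\|\theta_n\|)}{\log n}$$

*on all problems with ratios at most $\bar\rho$ is*

$$1-\frac{t\log\bar\rho}{2\log(\gamma\lambda\bar\rho)}.$$

## 5. Conclusion and Future Work

The stability of the residual gradient does not survive its extension to off-policy traces. With rates $\alpha_i\sim a/i$, a guarantee for gBRM($\lambda$) over all full-rank problems holds exactly when $(\gamma\lambda)^2\bar\rho<1$. When $(\gamma\lambda)^2\bar\rho>1$, the algorithm can explode at all small deterministic admissible rates, on a problem that its forward view and its least-squares counterpart both solve.

In both off-policy experiments of the arXiv version of Geist and Scherrer's survey, tuning selected $\lambda=0$ or $\lambda=1$ for gBRM. These are the two values at which growth of $c_i$ cannot affect the update. This is consistent with our results, although they are asymptotic and do not establish the cause.

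Several questions remain. Our explosive example uses a feature that changes sign, and we do not know whether the same growth occurs with tabular features. Theorem 5 concerns almost sure convergence and does not settle convergence in probability. Finally, we have only considered nonincreasing rates in the negative results. Normalizing each step by the size of the traces falls outside this class, and the limit of such a variant is left for future study.

## Appendix A. Proof of Theorem 2 (Convergence below the threshold)

**Averages.** Since $\kappa<1$, there is $\varrho<1$ such that, for $m\le j\le i$,

$$E\big[\eta_m^{i-1}\eta_m^{j-1}\big]=\beta^{i-j}\mu_0^T(\beta^2\tilde P)^{j-m}\mathbf 1\le K\varrho^{i-m}.\tag{7}$$

Hence $J$ is finite, with Hessian $2\tilde A$, where $\tilde A=E[\psi_i\psi_i^T]$. The vectors $E[\psi_i|s_i=s]$ are the rows of the full-rank matrix $(I-\beta P)^{-1}(I-\gamma P)\Phi$. By Jensen's inequality, $\tilde A$ is positive definite.

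Let $\theta^\circ$ minimize $J$, and let $e_i=\theta_i-\theta^\circ$. Substituting $\delta_j=\delta_j(\theta^\circ)-\Delta\phi_j^Te_{j-1}$ in (2) gives

$$e_i=e_{i-1}+\alpha_i\Big(v_i-\sum_{j=1}^iM_{ij}e_{j-1}\Big),$$

where $v_i$ and $M_{ij}$ depend only on the trajectory.

Letting $m$ range over all integers up to $i$ in (2) produces stationary integrable versions of these coefficients. By (7), the added terms have expected norms that are summable over $i$, so they do not affect time averages.

Fix $m$, and evaluate all TD errors at one parameter $\theta$. The summand of (2), summed over $i\ge m$, then equals $\psi_m\delta_m^\lambda(\theta)$. By stationarity and Fubini's theorem, the stationary update has mean $-\tilde A(\theta-\theta^\circ)$. This is the equivalence of the two views derived by Geist and Scherrer, with (7) supplying the integrability it needs.

By the ergodic theorem, the time averages of

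$$v_i,\qquad \sum_jM_{ij},\qquad \|v_i\|+\sum_j\|M_{ij}\|$$

converge almost surely to $0$, to $\tilde A$, and to a finite limit, respectively. Also by (7), the quantity $\sum_{i>N}\sum_{j\le N}\|M_{ij}\|$ is dominated by a stationary integrable sequence in $N$. It is therefore $o(N)$ almost surely. We fix a trajectory with these properties.

**One block.** Let $B_N=1+\max_{i\le N}\|e_i\|$, let $t\in(0,1)$, and let $N\le n\le(1+t)N$. Since $i\alpha_i\to a$, the $\alpha_i$-weighted sum over $N<i\le n$ of each of the three sequences above equals $a\log(n/N)$ times its limit, up to a uniform $o(1)$.

For large $N$, Gronwall's inequality then gives $B_n\le KB_N$ and $\|e_n-e_N\|\le KtB_N$, with $K$ independent of $t$.

Now replace each $e_{j-1}$ by $e_N$ in the updates of the block. The terms with $j>N$ cause an error of at most $Kt^2B_N$. Those with $j\le N$ cause an error $o(1)B_N$. Thus, for all $N$ beyond a threshold that depends on $t$,

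$$\big\|e_n-\big(I-a\log(n/N)\tilde A\big)e_N\big\|\le Kt^2B_N.$$

Let $N'=\lfloor(1+t)N\rfloor$. There is a constant $g>0$ such that, for small $t$,

$$\|e_n\|\le\|e_N\|+Kt^2B_N,\qquad \|e_{N'}\|\le(1-gt)\|e_N\|+Kt^2B_N.\tag{8}$$

**Iteration.** Take $t$ with $3Kt\le g$ and $3Kt^2\le1$. Suppose that $B\ge1$, $\|e_N\|\le B$ and $B_N\le3B$. By (8), the same two bounds hold at $N'$. By induction, $B_\infty=\sup_NB_N$ is finite.

Iterating (8) now gives

$$\limsup_n\|e_n\|\le(Kt/g+Kt^2)B_\infty.$$

Letting $t\to0$ completes the proof. $\blacksquare$

## Appendix B. Proof of Lemma 4 (Large values of the trace)

We use the exponential martingale argument of Cramér–Lundberg theory.

For $\chi\in[1,2]$, consider the irreducible matrix on $\mathcal K$ with entries

$$\sum_a\pi_0(a|s)\big(\beta\rho(s,a)\big)^\chi P(s'|s,a).$$

Its spectral radius is at most $\beta$ for $\chi=1$, and equals $\kappa$ for $\chi=2$. Choose $\chi\in(1,2]$ for which it equals 1. If $\kappa>1$, then $\chi<2$. Let $v$ be a positive right eigenvector for the eigenvalue 1, extended by zero outside $\mathcal K$.

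**One trial.** Let $\tau=(s,a,s')$ and start the chain at $s$. Define

$$N_j=(\eta_1^{j-1})^\chi v(s_j),\qquad T=\min\{j:N_j\le v(s)/2\}.$$

Up to time $T$, the process $N_j$ is a martingale and satisfies $N_{j+1}\le KN_j$. Markov's inequality gives $\Pr(T>j)\le K\beta^j$.

For $t>v(s)$, stop at $T$ or at the first passage above $t$, whichever comes first. This gives

$$v(s)\le v(s)/2+Kt\,\Pr\big(\max_{j<T}N_j\ge t\big).$$

So level $t$ is reached with probability at least $1/(Kt)$. At that moment the chain is in $\mathcal K$. With probability bounded away from zero, it then reaches $s$ in fewer than $|S|$ steps with positive ratios, and takes $\tau$.

End the trial at the first visit to $s$ after time $T+|S|$. Let $X$ be the largest value of $(\eta_1^{i-1})^2$ over the times $i$ of the trial at which $\tau$ occurs, with $X=0$ if there are none. We have shown that

$$\Pr(X\ge t)\ge t^{-\chi/2}/K\qquad(t\ge1).\tag{9}$$

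**Repeated trials.** Successive trials are independent and identically distributed, with finite mean length. So there is an integer $L$ such that, almost surely, trial $e$ ends by time $Le$ for all large $e$. If $X_e>0$, that trial contains an occurrence of $\tau$ with $c_i\ge X_e$.

Let $\alpha'_i=\min(\alpha_i,1/i)$. This sequence is nonincreasing, and $i+1/\alpha_i\le2/\alpha'_i$. It is not summable: either it eventually equals $\alpha_i$, or $i\alpha'_i=1$ infinitely often, which is impossible for a summable monotone sequence. Hence $\sum_e\alpha'_{Le}=\infty$.

For deterministic rates, (9) and the Borel–Cantelli lemma show that, for every $B$, the event $X_e\alpha'_{Le}\ge B$ occurs infinitely often. This proves the first claim.

If $\kappa>1$, choose $\epsilon>0$ with $(1+2\epsilon)\chi/2<1$. By (9) and the Borel–Cantelli lemma, almost surely $\max_{e\le n}X_e\ge n^{1+2\epsilon}$ for all large $n$. This event does not involve the rates. Every admissible sequence satisfies $\alpha'_{Ln}\ge n^{-1-\epsilon}$ for infinitely many $n$, which proves the second claim. $\blacksquare$

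## Appendix C. Proof of Lemma 8 (The factor of one passage)

**Notation.** We number the transitions locally. Step 0 is $\mathsf o\to1$, and step $j$ leaves corridor state $j$. Thus $\phi_0=\phi_{k+2}=0$, and $\phi_j=\phi(j)$ otherwise.

The traces $z,\zeta,d$ vanish before step 0. Consequently, replacing the pair $(\bar\rho,c_i)$ by $(1,C)$ at step 0 changes neither that update nor any later one. We may therefore take all ratios equal to 1, with $c_0=C\ge1$.

Let $a=a_0\ge\dots\ge a_{k+1}$ be the rates, with $a\le1$, and set

$$x=aC,\qquad \varepsilon=1-a_{k+1}/a.$$

Then $\xi=\varepsilon a^{-1/4}\sqrt x$, so

$$\varepsilon x\le\xi\ \text{ if }x\le a^{-1/2},\qquad \varepsilon\le\xi\ \text{ if }x\ge1.\tag{10}$$

Let $t_j$ be the parameter after step $j$, starting from $t_{-1}=1$. Then $m=t_{k+1}$ and $\delta_j=-\Delta\phi_jt_{j-1}$. Let $T_j=\max_{-1\le l\le j}|t_l|$, with $T_{-2}=0$. Implied constants below may depend on $\gamma,\lambda,\nu$ and $k$, but not on $C$ or on the rates.

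**The traces.** We have $z_j=O(1)$ and

$$c_j=\beta^{2j}C+\frac{1-\beta^{2j}}{1-\beta^2}\asymp C,\qquad \frac{d_j}{c_j}=\delta_j+O(T_{j-2}).$$

Moreover,

$$\zeta_j=C\beta^jY_j+\sum_{l=0}^j\beta^{j-l}b_l\frac{1-\beta^{2l}}{1-\beta^2},\qquad Y_j=\sum_{l=0}^j\beta^lb_l.$$

By (4), $Y_j<0$ for $j<k$, and $Y_k=0$. In particular, $\zeta_k$ and $\zeta_{k+1}$ do not depend on $C$. Since $b_{k+1}=0$, the last step gives

$$m=(1+O(a))\,t_k.\tag{11}$$

**The signs.** Define

$$\omega_j=\beta^jY_j\Delta\phi_j\quad(0\le j<k),\qquad \omega_k=\Delta\phi_k(\zeta_k-z_k).$$

We have $\Delta\phi_0=-\gamma\phi_1>0$ and $\Delta\phi_1=(1-1/\lambda)\phi_1>0$. We also have $\Delta\phi_2<0$, and $\Delta\phi_j=(\nu-\gamma)\phi_{j+1}<0$ for $3\le j\le k$.

Dropping the nonpositive terms of $\zeta_k$ gives

$$\zeta_k\le\frac{\gamma-\beta}{(1-\beta^2)(1-\beta\nu)}.$$

On the other hand, $\phi_1$ and $\phi_2$ are bounded uniformly in $k$, so

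$$z_k=\sum_{j=1}^k\beta^{k-j}\phi_j\longrightarrow\frac{\nu}{1-\beta\nu}\qquad(k\to\infty).$$

By the choice of $\nu$, we get $\zeta_k<z_k$ for all large $k$. For such $k$,

$$\omega_0<0,\qquad \omega_1<0,\qquad \omega_2,\dots,\omega_k>0.\tag{12}$$

**Two expansions.** The update can be written

$$t_j=t_{j-1}+a_j\big(\delta_j(z_j-\zeta_j)-\beta d_{j-1}b_j\big).$$

For $0\le j<k$, this gives

$$t_j=a_jC\omega_jt_{j-1}+O\big(|t_{j-1}|+xT_{j-2}\big).\tag{13}$$

In the same range, the definition of $G_j$ gives

$$a_jG_j=-a_jC\omega_jt_{j-1}+O\big(|t_{j-1}|+xT_{j-2}\big).\tag{14}$$

Next, sum Lemma 1 over steps $0,\dots,k$, using $z_0=0$ and $G_{-1}=0$:

$$t_k=1-\sum_{j=0}^{k-1}(a_j-a_{j+1})G_j+\sum_{j=1}^ka_j\Big(\delta_jz_j-\frac{G_{j-1}}{c_j}\Big)-a_kG_k.$$

In the second sum, every term other than $a_k\delta_kz_k$ is $O(aT_{k-2})$. Since $\zeta_k=O(1)$, we also have $G_k=\delta_k\zeta_k+O(T_{k-2})$. Therefore

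$$t_k=1-\sum_{j=0}^{k-1}(a_j-a_{j+1})G_j+a_k\omega_kt_{k-1}+O(aT_{k-2}).\tag{15}$$

**Large $x$.** Suppose that $x\ge x_0$, where $x_0\ge1$ is a sufficiently large constant. By (10), $\varepsilon\le\xi\le1/2$, so each $a_jC$ lies in $[x/2,x]$.

Induction in (13) shows that, for $0\le j<k$,

$$t_j=\big(1+O(1/x)\big)\prod_{l=0}^j(a_lC\omega_l),\qquad |t_j|\asymp x^{j+1}.$$

Equation (14) then gives $a_jG_j=-(1+O(1/x))\,t_j$.

By (12), $t_j>0$ and $G_j<0$ for $1\le j<k$. Since the rates are nonincreasing, these indices contribute nonnegatively to (15). The index $j=0$ contributes $O(\varepsilon x)$. The remainder in (15) is $O(ax^{k-1})$, whereas $a_k\omega_kt_{k-1}$ is positive and of order $ax^k$. Thus, for some constant $K_0$,

$$t_k\ge1-K_0\varepsilon x+ax^k/K_0.$$

If $x\le a^{-1/2}$, then $\varepsilon x\le\xi$ by (10). If $x>a^{-1/2}$, then $ax^{k-1}\ge a^{-1/2}$ because $k\ge4$, and so $K_0\varepsilon x\le ax^k/(2K_0)$ for small $a$. In both cases,

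$$t_k\ge(1-K_0\xi)\Big(1+\frac{ax^k}{2K_0}\Big).$$

Since $ax^k=a^{k+1}C^k$, this and (11) prove the lemma for $x\ge x_0$.

**Small $x$.** If $x<x_0$, then (13) and (14) give $T_{k-1}=O(1)$, and the trace formulas give $G_j=O(C)$. For $a\le x_0^{-2}$, Equations (10), (11) and (15) yield

$$m=1+O(a+\varepsilon x)=1+O(a+\xi).$$

In this range $ax^k=O(a)$, so the claimed bound holds after increasing $K$. $\blacksquare$
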